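# An exact distribution-free law for moment uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimax probability machine (MPM) converts class means and covariance matrices into a bound on future misclassification. When the moments are estimated, the usual corrections depend on the radius of the data and are often vacuous. This paper shows that the uncertainty in empirical moments obeys an exact law. Draw a complex Gaussian predictor $f$ whose precision matrix is the summed second-moment matrix of $m$ independent inputs in $p$ features. If no non-zero predictor vanishes with positive probability, the true loss $\mathbb E[1-e^{-|f(x)|^2}]$ is exactly $\mathrm{Beta}(p,m-p+1)$, whatever the distribution. Under similar non-degeneracy conditions the law extends to non-convex models given by complex algebraic cones, and to kernel spaces with a randomised ridge computed from the kernel matrix. The underlying geometry also gives a uniform two-sided bound. For every distribution and every algebraic model of dimension $p$ and degree $\Delta$, clipped root second moments are estimated at the rate $\sqrt{(p+\ln\Delta+\ln\ln m)/m}$, without the logarithmic factor of Vapnik–Chervonenkis theory. Both results yield guarantees on the misclassification rate of an MPM that need no bound on the inputs and no validation set.

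**Keywords** Classification · Minimax probability machine · Moment uncertainty · Distribution-free inference

## 1 Introduction

This paper asks what an empirical mean and covariance matrix reveal about a distribution of which nothing else is known. The question is central to the minimax probability machine of Lanckriet et al. (2003), whose guarantee is stated in terms of true moments. Cousins and Shawe-Taylor (2017) allowed for estimation error in their high-probability MPM (HP-MPM), but found the allowance too large to use. They shrank it by a factor chosen on a validation set, which forfeits the guarantee, and they named tighter control of empirical moments as the way forward.

The tightest description of sampling error is an exact law. Such laws are known for empirical moments of Gaussian data. They are also known, for arbitrary continuous distributions, for rules determined by a few extreme observations (Wilks 1941; Campi and Garatti 2008). We show that empirical moments have an exact law in the second sense, although they depend on every observation.

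Here is the simplest case. Let $\hat x$ and $\hat\Sigma$ be the empirical mean and covariance matrix of $m>d$ independent points from a distribution on $\mathbb R^d$ that gives no mass to hyperplanes. Let $g_0\in\mathbb C$ and $g\in\mathbb C^d$ have independent standard complex normal entries. Then

$$1-\mathbb E_x\exp\Big(-\tfrac1m\big|g_0+g^T\hat\Sigma^{-1/2}(x-\hat x)\big|^2\Big)\ \sim\ \mathrm{Beta}(d+1,\,m-d). \tag{1}$$

The expectation is over a fresh input only. The distribution may be skewed or multimodal, and need not have a mean.

The law comes from a conservation principle: a suitably weighted volume of a complex algebraic cone equals its degree, whichever sample is used to measure it. Linearity and convexity play no part, so the law also holds for sparse and low-rank models and for models with learned polynomial features. A related volume calculation bounds the local entropy of such models, uniformly over distributions. This gives our second main result, a two-sided deviation bound for clipped moments that holds for all predictors at once.

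Section 2 reviews the MPM, earlier work and the geometric facts that we use. The exact law is proved in Sect. 3 and the deviation bound in Sect. 4. Section 5 derives guarantees for the MPM, Sect. 6 treats kernels, and Sect. 7 discusses limitations.

## 2 Minimax probability machines

Let class $j\in\{0,1\}$ have distribution $\mathcal D_j$, and put $y_1=1$, $y_0=-1$. The error of a real score $f$ on class $j$ is $e_j(f)=\Pr_{x\sim\mathcal D_j}\{y_jf(x)\le0\}$. Suppose that $y_jf(x)$ has mean $a$ and finite variance $v$. Set $\kappa_j(f)=a/\sqrt v$ if $a>0$, and $\kappa_j(f)=0$ otherwise. Then

$$e_j(f)\le\inf_{s\ge0}\mathbb E\,(1-sy_jf(x))^2=\frac1{1+\kappa_j(f)^2}. \tag{2}$$

For affine $f$ this is the worst case over distributions with the given moments (Marshall and Olkin 1960). The MPM minimises the larger of the two class bounds, and its optimal value is written $1-\alpha_*$.

For inputs of norm at most $R$, the HP-MPM uses the bounds of Shawe-Taylor and Cristianini (2003) to regularise class $j$ by

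$$A_j=\frac{2R^2}{\sqrt{m_j}}\Big(2+\sqrt{2\ln(2/\delta)}\Big),$$

where $m_j$ is the size of its sample. Delage and Ye (2010) developed related confidence sets under support conditions. Saw et al. (1984) and Stellato et al. (2017) gave Chebyshev inequalities with estimated moments, in which the probability is averaged over the training sample. Oliveira (2016) and Koltchinskii and Mendelson (2015) bounded empirical second moments from below under moment or small-ball assumptions.

Without assumptions, clipped moments can be treated by relative deviation bounds (Li et al. 2001; Giné and Koltchinskii 2006) together with bounds on the VC dimension (Goldberg and Jerrum 1995). This route multiplies the dimension by a logarithm. Zhang and Kileel (2023) bounded Euclidean covering numbers of bounded parts of algebraic sets. Clipped predictors need a different argument, since a predictor can be small after clipping and yet be enormous on a rare event.

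The closest precedent for (1) is the Beta law of Campi and Garatti (2008) for fully supported convex programs. Calafiore (2026) places it in a general theory of boundary sets. We borrow their method of identifying a law through its moments. The mean in (1) reflects the familiar fact that leverage scores sum to the dimension, which Mourtada (2022) used to study least squares. For complex Gaussian inputs the linear law reduces to that of Hotelling's statistic (Giri 1965). We know of no earlier statement of the full law for general distributions.

**Algebraic models.** Fix a measurable feature map $\phi:\mathcal X\to\mathbb R^N$ and write $f_w(x)=w^T\phi(x)$ for $w\in\mathbb C^N$. A *model* is an algebraic set $\mathcal W\subseteq\mathbb C^N$, that is, the common zero set of some polynomials. Its dimension $p$ is the largest complex dimension of an irreducible component, and its degree $\Delta$ is the sum of the degrees of the components. It is a *cone* if it is closed under scalar multiplication. Classifiers use its real points. The following are cones.

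- Affine functions on $\mathbb R^d$, with $p=d+1$ and $\Delta=1$.
- Affine functions of at most $s$ coordinates, with $p=s+1$ and $\Delta=\binom ds$.
- The closure of a scale-invariant family whose coefficients are polynomials of degree at most $L$ in $q$ complex parameters. Here $p\le q$ and $\Delta\le L^q$, by Bézout's inequality (Heintz 1983).

The last case includes low-rank classifiers, polynomial networks and polynomial kernel expansions with learned centres.

**Volumes.** Put $dd^c=\frac{i}{2\pi}\partial\bar\partial$, so that $dd^c|z|^2$ is area on $\mathbb C$ divided by $\pi$. We abbreviate plurisubharmonic to psh. Suppose that $\mathcal W$ has pure dimension $p\ge1$, and let $U$ be psh on $\mathbb C^N$ and locally bounded outside a finite set. Then

$$M_U=[\mathcal W]\wedge(dd^cU)^p$$

is a positive measure on $\mathcal W$ that depends locally on $dd^cU$. For smooth $U$ it is integration of $(dd^cU)^p$ over the regular points of $\mathcal W$. We use four classical facts.

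**Theorem 1** (see Demailly 2012, Chaps. I and III; part (d) is due to Kiselman 1978)

(a) *For $U=\ln(1+\|w\|^2)$, the total mass of $M_U$ is $\Delta$. If $\mathcal W$ is a cone and $U=\|w\|^2$, then $M_U\{\|w\|^2<z\}=\Delta z^p$.*

(b) *If $U_1=U_2$ outside a compact set, then $M_{U_1}$ and $M_{U_2}$ give that set the same mass.*

(c) *If $u\in\mathcal W$, $z>0$ and $U(w)\le z\ln\|w-u\|^2+O(1)$ near $u$, then $M_U(\{u\})\ge z^p$.*

(d) *Let $I$ be an open interval. If $(w,\tau)\mapsto\Phi(w,\operatorname{Re}\tau)$ is psh on $\mathbb C^N\times(I+i\mathbb R)$, then $\inf_{t\in I}\Phi(\cdot,t)$ is psh or identically $-\infty$.*

## 3 An exact law for moment uncertainty

We work with one class at a time. Let $x_1,x_2,\dots$ be independent with distribution $\mathcal D$. For a complex-valued function $f$ define the true loss

$$V(f)=\mathbb E_{x\sim\mathcal D}\big[1-e^{-|f(x)|^2}\big].$$

This is a softly truncated second moment. The first step isolates the role of exchangeability.

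**Proposition 1** *Let $f_\theta(x)$ be jointly measurable and let $k\ge1$. Suppose that each $k$-tuple of inputs determines a measure on the parameters $\theta$, measurably and symmetrically. Write $\nu_T$ for the measure determined by $(x_i)_{i\in T}$. Assume that, for every $n\ge k$,*

$$\Pi_n(d\theta)=\exp\Big(-\sum_{i=1}^n|f_\theta(x_i)|^2\Big)\sum_{T\subseteq[n],\,|T|=k}\nu_T(d\theta) \tag{3}$$

*is almost surely a probability measure. If $m\ge k$ and $\theta$ is drawn from $\Pi_m$ given the sample, then $V(f_\theta)\sim\mathrm{Beta}(k,m-k+1)$.*

*Proof* Let $a_T^{(n)}$ be the mass of the term indexed by $T$ in (3). These masses sum to one and are identically distributed, so each has mean $\binom nk^{-1}$. Representing $(1-V)^r$ by $r$ further independent inputs gives

$$\mathbb E(1-V)^r=\mathbb E\int\exp\Big(-\sum_{i=m+1}^{m+r}|f_\theta(x_i)|^2\Big)\Pi_m(d\theta)=\sum_{T\subseteq[m],\,|T|=k}\mathbb E\,a_T^{(m+r)}=\frac{\binom mk}{\binom{m+r}k}.$$

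These are the moments of $\mathrm{Beta}(m-k+1,k)$, and a law on $[0,1]$ is determined by its moments. □

The difficulty is to satisfy (3) without a normalising factor that depends on the sample. The empirical second moments do this. Let

$$Q(w)=\sum_{i=1}^m|f_w(x_i)|^2=w^*Gw,\qquad G=\sum_{i=1}^m\phi(x_i)\phi(x_i)^T.$$

**Theorem 2** *Let $\mathcal W$ be a cone of pure dimension $p\ge1$ and degree $\Delta$. Assume that $\Pr\{f_w(x)=0\}=0$ for every non-zero $w\in\mathcal W$, and let $m\ge p$. Then*

$$\Pi=\frac{1}{p!\,\Delta}\,e^{-Q}M_Q \tag{4}$$

*is almost surely a probability measure on $\mathcal W$, and it depends on the sample only through $G$. If $w$ is drawn from $\Pi$, then over the sample and the draw*

$$V(f_w)\sim\mathrm{Beta}(p,\,m-p+1).$$

*For $\mathcal W=\mathbb C^N$, the measure $\Pi$ is the centred circular complex Gaussian with covariance $G^{-1}$.*

*Proof* We first show that $Q$ is almost surely positive on $\mathcal W\setminus\{0\}$. Consider the cone of those $w\in\mathcal W$ for which $f_w$ vanishes at $x_1,\dots,x_i$. Choose a non-zero point in each of its finitely many components of positive dimension. Almost surely none of the chosen predictors vanishes at $x_{i+1}$, so the next equation lowers the dimension. After $p$ steps only the origin remains. Compactness of the unit sphere then gives $Q(w)\ge c\|w\|^2$ on $\mathcal W$, for some $c>0$ depending on the sample.

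For $\eta>0$, a linear change of coordinates turns $Q_\eta=Q+\eta\|w\|^2$ into the squared norm, and it preserves the degree. By Theorem 1(a),

$$\int e^{-Q_\eta}\,dM_{Q_\eta}=\Delta\int_0^\infty e^{-z}pz^{p-1}\,dz=p!\,\Delta.$$

For $\eta\le1$, the measures $e^{-Q_\eta}M_{Q_\eta}$ are bounded by a fixed multiple of the finite measure $e^{-c\|w\|^2}M_{\|w\|^2}$. Dominated convergence as $\eta\to0$ shows that (4) has mass one.

Now let $\omega_i=dd^c|f_w(x_i)|^2$. These positive forms commute, and $\omega_i\wedge\omega_i=0$ because each has rank one. Hence

$$\frac{(dd^cQ)^p}{p!}=\sum_{|T|=p}\ \bigwedge_{i\in T}\omega_i.$$

So (4) has the form (3), with $k=p$ and $\nu_T=\Delta^{-1}[\mathcal W]\wedge\bigwedge_{i\in T}\omega_i$. The argument applies to every sample size of at least $p$, and Proposition 1 gives the law. When $\mathcal W=\mathbb C^N$, the density of (4) is $\pi^{-N}\det(G)\,e^{-w^*Gw}$. □

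In the linear case the expansion over $T$ is the Cauchy–Binet formula, and the masses $a_T^{(m)}$ are the probabilities of volume sampling (Dereziński and Warmuth 2018). The moments therefore behave as though they had a hidden random set of exactly $p$ support points.

Formula (1) is the case $\phi(x)=(1,x)$. Indeed, with $\hat\Sigma$ normalised by $1/m$, the coordinates of $(1,\hat\Sigma^{-1/2}(x-\hat x))/\sqrt m$ are orthonormal on the sample.

The Gaussian draw also arises without added randomisation, as the error of least squares. We will use the following identity. If $\xi$ is centred circular complex normal with $\mathbb E|\xi|^2=\ell$, then for $a\in\mathbb C$

$$\mathbb E\,e^{-|a+\xi|^2}=\frac{e^{-|a|^2/(1+\ell)}}{1+\ell}\le\frac1{1+\ell+|a|^2}. \tag{5}$$

**Corollary 1** *Assume the conditions of Theorem 2 with $\mathcal W=\mathbb C^N$. Let the responses be $f_{w_*}(x_i)+\xi_i$, with independent standard complex normal noise that is independent of the inputs. The least-squares predictor $\hat f$ satisfies*

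$$V(\hat f-f_{w_*})\sim\mathrm{Beta}(N,m-N+1).$$

*For each such $\mathcal D$, its mean loss $N/(m+1)$ is the smallest worst-case mean loss over $w_*$ that any predictor can attain.*

*Proof* Given the inputs, the error in the coefficients is complex Gaussian with covariance $G^{-1}$. This proves the first claim. For the second, give $w_*$ a complex Gaussian prior with covariance $tI$. By (5), any prediction at $x$ has posterior mean loss at least $\ell_t/(1+\ell_t)$, where $\ell_t=\phi(x)^T(G+I/t)^{-1}\phi(x)$. As $t\to\infty$, the expectation of this quantity increases to the mean loss of least squares. □

A complex response is a pair of real responses with noise variance $1/2$. For one such real response the loss is stochastically at most the same Beta variable, since $|\operatorname{Re}f|\le|f|$.

## 4 Uniform deviation of clipped moments

Theorem 2 describes a typical predictor. A learning algorithm may select an atypical one, so we next control all predictors together. We use the chordal distance on $\mathbb C$,

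$$\chi(a,b)=\frac{|a-b|}{\sqrt{(1+|a|^2)(1+|b|^2)}},$$

which is half the Euclidean distance between the stereographic images of $a$ and $b$ on the unit sphere. Given any inputs $x_1,\dots,x_n$, define a pseudometric by

$$\rho(w,u)^2=\sum_{i=1}^n\chi\big(f_w(x_i),f_u(x_i)\big)^2.$$

Balls for $\rho$ may be unbounded and far from convex. Nevertheless, those centred at zero satisfy the Euclidean packing bound.

**Theorem 3** *Let $\mathcal W$ be any model of dimension $p$ and degree $\Delta$, and let $r,s>0$. A subset of $\{w\in\mathcal W:\rho(w,0)\le r\}$ whose points are pairwise more than $s$ apart in $\rho$ has at most*

$$\Delta\,(1+2r/s)^{2p}$$

*elements. The bound does not depend on $n$, on $N$ or on the inputs.*

*Proof* By summing over components we may assume that $\mathcal W$ is irreducible. The case $p=0$ is trivial, so let $p\ge1$. For $\epsilon>0$ put

$$\rho_\epsilon(w,u)^2=\rho(w,u)^2+\epsilon\|w-u\|^2,\qquad \Psi(w)=\sum_i\ln\big(1+|f_w(x_i)|^2\big)+\epsilon\|w\|^2.$$

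We prove that, for all $z>0$ and $u\in\mathcal W$,

$$M_\Psi\{\rho_\epsilon(\cdot,u)^2\le z\}\ge z^p,\qquad M_\Psi\{\rho_\epsilon(\cdot,0)^2<z\}\le\Delta z^p. \tag{6}$$

For any $u\in\mathbb C^N$, write $u_i=f_u(x_i)$ and define the affine functions

$$a_i(w)=\frac{f_w(x_i)-u_i}{\sqrt{1+|u_i|^2}},\qquad b_i(w)=\frac{1+\bar u_if_w(x_i)}{\sqrt{1+|u_i|^2}}.$$

Expanding the squares gives $|a_i|^2+|b_i|^2=1+|f_w(x_i)|^2$. Set

$$\Phi(w,t)=\sum_i\ln\big(e^t|a_i(w)|^2+|b_i(w)|^2\big)+\epsilon e^t\|w-u\|^2-zt.$$

With $t=\operatorname{Re}\tau$ we have $e^t=|e^{\tau/2}|^2$. Each term of $\Phi$ is then the logarithm of the squared norm of a holomorphic map, such a squared norm itself, or pluriharmonic. Thus $\Phi$ is psh in $(w,\tau)$. It is convex in $t$, and

$$dd^c\Phi(\cdot,0)=dd^c\Psi,\qquad \partial_t\Phi(w,0)=\rho_\epsilon(w,u)^2-z. \tag{7}$$

*Lower bound.* Let $u\in\mathcal W$ and $U=\inf_{t>0}\Phi(\cdot,t)$. For $t>0$ the logarithms are non-negative, so

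$$\inf_{t>0}\big(\epsilon e^t\|w-u\|^2-zt\big)\le U(w)\le\Phi(w,0).$$

Hence $U$ is locally bounded away from $u$, and it is psh by Theorem 1(d). By (7) and convexity, $U=\Phi(\cdot,0)$ outside the compact ball $B=\{\rho_\epsilon(\cdot,u)^2\le z\}$.

Near $u$, take $e^t=\|w-u\|^{-2}$. Since $a_i(u)=0$, every term of $\Phi$ except $-zt$ stays bounded. Therefore $U(w)\le z\ln\|w-u\|^2+O(1)$. Parts (b) and (c) of Theorem 1 now give

$$M_\Psi(B)=M_U(B)\ge z^p.$$

*Upper bound.* Take $u=0$, which need not belong to $\mathcal W$, so that $b_i=1$. This time let $U=\inf_{t<0}\Phi(\cdot,t)$. Then $0\le U\le\Psi$, and $U$ is psh. By (7) and convexity, $U=\Psi$ on the bounded open set $B'=\{\rho_\epsilon(\cdot,0)^2<z\}$. Taking $e^t=1/(1+\|w\|^2)$ shows that $U\le z\ln(1+\|w\|^2)+O(1)$ on $\mathbb C^N$.

Fix $z'>z$. For large $c$, the psh function

$$\tilde U=\max\{U,\ z'\ln(1+\|w\|^2)-c\}$$

equals $\Psi$ on $B'$, and equals its second entry outside a compact set. By parts (a) and (b) of Theorem 1, $M_{\tilde U}$ has total mass $\Delta z'^p$. So $M_\Psi(B')\le\Delta z'^p$, and letting $z'\downarrow z$ proves (6).

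*Packing.* Take $h$ points of the separated set, and let $\eta>0$. Their closed $\rho_\epsilon$-balls of radius $s/2$ are disjoint. For small $\epsilon$ they all lie in the open $\rho_\epsilon$-ball of radius $r+s/2+\eta$ about zero. By (6),

$$h\,(s/2)^{2p}\le\Delta\,(r+s/2+\eta)^{2p}.$$

Let $\eta\to0$. □

The proof applies Kiselman's partial Legendre transform. It was suggested by the formula of Duistermaat and Heckman (1982), because squared chordal distance is the moment map of a rotation of the sphere.

Define the true and empirical *clipped root second moments* by

$$\sigma(w)^2=\mathbb E\min\{|f_w(x)|^2,1\},\qquad \hat\sigma(w)^2=\frac1m\sum_{i=1}^m\min\{|f_w(x_i)|^2,1\}.$$

For a cone, rescaling $w$ covers every clipping level.

**Theorem 4** *There is a universal constant $C$ with the following property. Let $\mathcal D$ be any distribution, let $\mathcal W$ be any model of dimension $p$ and degree $\Delta$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ independent inputs,*

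$$\sup_{w\in\mathcal W}|\hat\sigma(w)-\sigma(w)|\le\varepsilon(m,\delta):=C\sqrt{\frac{p+\ln\Delta+\ln\big(4\log_2(2m)/\delta\big)}{m}}.$$

*Proof* Both moments are continuous in $w$, so the supremum is measurable. Let $\hat\sigma'$ be computed from a second independent sample $x_{m+1},\dots,x_{2m}$. For fixed $w$ with $\sigma>0$,

$$\mathbb E(\hat\sigma'-\sigma)^2\le\operatorname{Var}(\hat\sigma'^2)/\sigma^2\le1/m,$$

and the case $\sigma=0$ is trivial. Thus $\sqrt m\,|\hat\sigma'-\sigma|\le\sqrt2$ with probability at least $1/2$. Conditioning on the first sample gives

$$\Pr\Big\{\sqrt m\sup_w|\hat\sigma-\sigma|>t+\sqrt2\Big\}\le2\Pr\Big\{\sqrt m\sup_w|\hat\sigma-\hat\sigma'|>t\Big\}. \tag{8}$$

Condition on all $2m$ inputs, and exchange $x_i$ with $x_{m+i}$ according to independent signs $\zeta_i$. To each $w$ associate the vector $v\in[0,1]^{2m}$ with $v_i=\min\{|f_w(x_i)|,1\}$. After the exchange, $\sqrt m\,|\hat\sigma-\hat\sigma'|$ is at most $\|v\|$. For $v\ne0$ it is also at most $|Y_v|/\|v\|$, where

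$$Y_v=\sum_{i=1}^m\zeta_i(v_i^2-v_{m+i}^2).$$

The increment $Y_v-Y_{v'}$ is a Rademacher sum whose coefficient vector has norm at most $2\sqrt2\,\|v-v'\|$.

If $q=\chi(a,0)$, then $\min\{|a|,1\}=\min\{q/\sqrt{1-q^2},1\}$. This function of $q$ is at least $q$ and has Lipschitz constant $2\sqrt2<3$. Consequently $\rho(w,0)\le\|v\|$ and $\|v-v'\|\le3\rho(w,w')$.

Let $S_r$ consist of zero and the vectors $v$ of norm at most $r$. By Theorem 3, its covering number $\mathcal N(S_r,s)$ is at most $1+\Delta(1+6r/s)^{2p}$. It equals one for $s\ge r$. Dudley's inequality in its tail form (Vershynin 2018, Theorem 8.1.6) gives, with probability at least $1-2e^{-b^2}$,

$$\sup_{v\in S_r}|Y_v|\le C_1\Big(\int_0^r\sqrt{\ln\mathcal N(S_r,s)}\,ds+br\Big)\le C_2\,r\big(\sqrt{1+p+\ln\Delta}+b\big).$$

Apply this with $r=2,4,\dots,2^J$, where $J=\lceil\log_2\sqrt{2m}\,\rceil\le\log_2(2m)$. Every $v$ has $\|v\|\le1$ or lies in one of the shells $r/2<\|v\|\le r$. So with probability at least $1-2Je^{-b^2}$,

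$$\sqrt m\sup_w|\hat\sigma-\hat\sigma'|\le1+2C_2\big(\sqrt{1+p+\ln\Delta}+b\big).$$

Take $b^2=\ln(4J/\delta)$ and use (8). □

The dependence on $p$ and on $\ln\Delta$ cannot be improved in general. It also matters that a second moment penalises both signs: for the one-sided clipping of margin bounds, the theorem is false. The second example below is a standard coupon-collector construction (cf. Auer and Ortner 2007).

**Proposition 2**

(a) *For $d\le m$, there is a distribution for which $\sup_w|\hat\sigma-\sigma|\ge\sqrt{d/(8m)}$ with probability at least $1/2$. This holds both for $\mathcal W=\mathbb C^d$, where $(p,\Delta)=(d,1)$, and for $\mathcal W=\{0,1\}^d$, where $(p,\Delta)=(0,2^d)$.*

(b) *Replace $|f_w|$ by $\max\{f_w,0\}$ in $\sigma$ and $\hat\sigma$, and take the real affine functions on $\mathbb R^{2q}$. For $m>q$, there is a distribution for which the supremum is at least $\sqrt{q\ln(m/q)/(5m)}$ with probability at least $1/2$.*

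*Proof* (a) Let $\phi(x)$ equal each coordinate vector with probability $1/(4m)$, and zero otherwise. By Markov's inequality, with probability at least $1/2$ at least $d/2$ coordinates are unseen. Their indicator vector has $\hat\sigma=0$ and $\sigma^2\ge d/(8m)$.

(b) Let $x=(t,t^2,\dots,t^{2q})$, with $t$ uniform on $\{1,\dots,n\}$ and $n=\lceil4m/\ln(m/q)\rceil$. The number of unseen values has mean at least $ne^{-2m/n}\ge4q$, and its variance is at most its mean. By Chebyshev's inequality, with probability at least $1/2$ there is an unseen set $S$ of size $q$. The function $1-\prod_{a\in S}(t-a)^2$ is affine in $x$, equals one on $S$, and is non-positive at the other values. It has $\hat\sigma=0$ and $\sigma^2=q/n\ge q\ln(m/q)/(5m)$. □

## 5 High-probability MPMs

Let $\mathcal W$ be a cone, and let the first feature be the constant one. For a real predictor $f$ in the model, define the clipped version of (2) by

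$$B_j(f)^2=\inf_{s\ge0}\mathbb E_{x\sim\mathcal D_j}\min\{(1-sy_jf(x))^2,1\}.$$

Write $\hat B_j$ and $\hat\kappa_j$ for the empirical counterparts, computed from $m_j$ independent inputs. Put $\varepsilon_j=\varepsilon(m_j,\delta/2)$.

**Corollary 2** *For arbitrary $\mathcal D_0$ and $\mathcal D_1$, the following hold together with probability at least $1-\delta$.*

(a) *For every real predictor $f$ in the model and $j=0,1$,*

$$\sqrt{e_j(f)}\le\hat B_j(f)+\varepsilon_j\le\frac1{\sqrt{1+\hat\kappa_j(f)^2}}+\varepsilon_j.$$

(b) *Let $1-\alpha_*$ be the infimum of $\max_j(1+\kappa_j(f)^2)^{-1}$ over the real predictors with finite second moments. Then*

$$\inf_f\max_j\big(\hat B_j(f)+\varepsilon_j\big)\le\sqrt{1-\alpha_*}+2\max_j\varepsilon_j.$$

*Proof* The functions $1-sy_jf$ lie in a translate of $\mathcal W$, which has the same dimension and degree. Applying Theorem 4 to each class gives $|\hat B_j(f)-B_j(f)|\le\varepsilon_j$ for all $f$.

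The clipped square equals one on every misclassified input, so $e_j\le B_j^2$. Removing the clipping and using (2) gives $\hat B_j^2\le(1+\hat\kappa_j^2)^{-1}$. It also gives $B_j^2\le(1+\kappa_j^2)^{-1}$ when the true moments exist. Both claims follow. □

Part (a) validates the plug-in bound even when the features are selected or learned, within the model, from the same sample. As in the HP-MPM, each class pays according to its own sample size. Part (b) uses the other side of Theorem 4. It says that the best clipped certificate comes close to what the true moments would have provided, however heavy the tails.

The guarantee concerns the distribution that generated the data. No non-trivial guarantee can cover all distributions sharing its true moments, since a small unseen mass can change those moments arbitrarily.

## 6 Kernelisation

Let $\phi$ now map into a separable real Hilbert space, with kernel $K(x,x')=\langle\phi(x),\phi(x')\rangle$. The kernel need not be bounded. A ridge $\lambda$ is needed in place of the inverse of $G$, and the exact law survives if $\lambda$ is chosen as follows.

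Fix an integer $1\le k\le m$ before seeing the data. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of the kernel matrix $\mathbf K$, with orthonormal eigenvectors $v_1,\dots,v_m$.

1. Draw independent uniform variables $U_l$ on $(0,1)$. Let $\lambda$ be the $k$-th largest of the numbers $\mu_l(1-U_l)/U_l$, and let $J$ be its index.
2. Let $\Gamma$ be the law of the centred circular complex Gaussian process with covariance $\langle\phi(x),(G+\lambda I)^{-1}\phi(x')\rangle$. Let $\xi(f)$ be $\sum_i(v_J)_if(x_i)$, scaled to have unit variance under $\Gamma$.
3. Draw $f$ from $\Pi(df)=|\xi(f)|^2\,\Gamma(df)$.

Step 1 is the Pareto sampling scheme of Rosén (1997), applied to the spectrum. For fixed $\lambda$, the expected count of numbers exceeding $\lambda$ is the effective dimension $\sum_l\mu_l/(\mu_l+\lambda)$. The step is therefore a randomised way of setting that dimension to $k$.

**Theorem 5** *Assume that $\phi(x_1),\dots,\phi(x_k)$ are almost surely linearly independent. Then $V(f)\sim\mathrm{Beta}(k,m-k+1)$.*

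For the Gaussian kernel the assumption holds for every distribution without atoms.

*Proof* Let $\mathcal G_t$ be the law of the centred circular complex Gaussian process with covariance $tK$. An orthonormal expansion of $\phi$ gives a jointly measurable version. Write $f_T$ and $\mathbf K_T$ for the restrictions to the inputs in $T$, and define a measure on pairs $(t,f)$, $t>0$, by

$$\nu_T(dt,df)=t^{k-2}\,f_T^*\operatorname{adj}(\mathbf K_T)f_T\ \mathcal G_t(df)\,dt.$$

We identify the resulting measure (3).

Let $\mathbf f=(f(x_i))_{i\le m}$. The sum of $f_T^*\operatorname{adj}(\mathbf K_T)f_T$ over $T$ is the derivative at $s=0$ of the sum of the principal $k\times k$ minors of $\mathbf K+s\mathbf f\mathbf f^*$. That sum of minors is unitarily invariant. Diagonalising $\mathbf K$ therefore gives

$$\sum_{|T|=k}f_T^*\operatorname{adj}(\mathbf K_T)f_T=\sum_{l=1}^mE_l\,|v_l^T\mathbf f|^2,$$

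where $E_l$ is the elementary symmetric polynomial of degree $k-1$ in the eigenvalues other than $\mu_l$.

The measure $e^{-\|\mathbf f\|^2}\mathcal G_t(df)$ has mass $\prod_i(1+t\mu_i)^{-1}$. Once normalised it is $\Gamma$ with $\lambda=1/t$, under which $v_l^T\mathbf f$ has variance $t\mu_l/(1+t\mu_l)$. The $l$-th term thus gives $f$ the conditional law of step 3 with $J=l$, and gives $t$ the density

$$\frac{\mu_l}{(1+t\mu_l)^2}\cdot\frac{t^{k-1}E_l}{\prod_{i\ne l}(1+t\mu_i)}. \tag{9}$$

The independent times $t_i=U_i/((1-U_i)\mu_i)$ satisfy $\Pr\{t_i\le t\}=t\mu_i/(1+t\mu_i)$. The first factor of (9) is the density of $t_l$. The second is the probability that exactly $k-1$ of the other times precede $t$. So (9) is the joint density of $(1/\lambda,J)$.

At least $k$ eigenvalues are positive, so this density has total mass one. The same holds for every sample size of at least $k$, and Proposition 1 applies. □

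The exact law allows $\Pi$ to serve as a PAC-Bayesian prior (Catoni 2007), although it depends on the data. This gives a bound with explicit constants.

**Corollary 3** *Under the assumption of Theorem 5, let $k<m$ and put*

$$c=1+\ln\binom mk+\ln\frac1\delta.$$

*With probability at least $1-\delta$ over the sample and step 1, every real function $h=\langle w,\phi(\cdot)\rangle$ satisfies*

$$\Pr_{x\sim\mathcal D}\{|h(x)|\ge1\}\le\frac{\big(\sqrt{Q_\lambda}+\sqrt c\big)^2}{m-k},\qquad Q_\lambda=\sum_{i=1}^mh(x_i)^2+\lambda\|w\|^2.$$

*Proof* The Beta law gives $\mathbb E(1-V)^{-(m-k)}=\binom mk$. By Markov's inequality, with probability at least $1-\delta$,

$$\int(1-V)^{-(m-k)}\,d\Pi\le\binom mk\Big/\delta.$$

Work on this event, and let $\Gamma_h$ be the translate of $\Gamma$ by $h$. By the Cameron–Martin formula, $\mathrm{KL}(\Gamma_h\|\Gamma)=Q_\lambda$.

The average of $\ln|a+re^{i\theta}|^2$ over $\theta$ is at least $\ln r^2$. Hence $\int\ln|\xi|^2d\Gamma_h\ge\int\ln|\xi|^2d\Gamma>-1$, the second integral being minus Euler's constant. It follows that $\mathrm{KL}(\Gamma_h\|\Pi)\le Q_\lambda+1$.

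The change-of-measure inequality and $V\le-\ln(1-V)$ give $(m-k)\int V\,d\Gamma_h\le Q_\lambda+c$. By (5),

$$(m-k)\,\mathbb E\,\frac{h(x)^2}{1+h(x)^2}\le Q_\lambda+c.$$

This holds for all $h$ at once. Applying it to $\sqrt s\,h$ yields $(m-k)\Pr\{|h|\ge1\}\le(1+1/s)(sQ_\lambda+c)$. Minimise over $s>0$. □

For the kernel MPM, add a constant to the kernel and apply Corollary 3 to each class with confidence parameter $\delta/2$. A misclassified input has $h=1-sy_jf\ge1$, so the corollary bounds $e_j(f)$ for all $f$ and $s\ge0$. The quantity $Q_\lambda/m_j$ is the empirical form of the quadratic in (2), regularised by $\lambda_j/m_j$. This class-specific ridge takes the place of $A_j$, and it comes from the spectrum of that class with no reference to $R$.

The penalty $\ln\binom mk$ is the one paid by a compression scheme with $k$ support points (Littlestone and Warmuth 1986). Cousins and Shawe-Taylor observed that kernel MPM solutions are generally not sparse. Corollary 3 gives them a bound of this type regardless.

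## 7 Conclusions

Measured by the loss $V$, moment uncertainty has the same Beta law for every non-degenerate distribution. This holds in linear models, in algebraic cones and, with a randomised ridge, in kernel spaces. Related volume estimates give a two-sided bound on clipped moments for every distribution and algebraic model. Each result supplies an MPM guarantee with a separate allowance for each class and no radius.

The exact law is specific to complex-valued random predictors and to the loss $V$. The guarantees on misclassification derived here are inequalities. The constant in Theorem 4 has not been evaluated, and we report no experiments. Minimising the clipped certificate of Corollary 2(b) is a non-convex problem, for which we give no efficient algorithm.

The main open question is whether Theorem 4 holds in kernel spaces, with the effective dimension in place of $p$ and a ridge term added to both moments. This would give the kernel MPM the two-sided guarantee that Corollary 2 provides for algebraic models.
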